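# Simultaneous Gate and Wire Sizing to Accuracy ε in $N^{1+o(1)}/\sqrt{\varepsilon}$ Time by Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Chu, and Wong gave a Lagrangian relaxation algorithm that converges to a minimum-area sizing of gates and wires under a bound on the Elmore delay, with no bound on its running time. We give a deterministic algorithm for the same continuous problem. On a feasible instance with $N$ components and connections, it runs in time $N^{1+o(1)}/\sqrt{\varepsilon}$. Its output respects the size bounds, has area at most the optimum, and exceeds the delay bound by a factor of at most $1+\varepsilon$. The nets must be trees, but logic depth, fanout, and net size are unrestricted. We count operations on real numbers, and assume that $\varepsilon$ and the nonzero data lie between $2^{-b}$ and $2^b$ with $b$ polylogarithmic in $N$. Under the same assumptions and in the same time, maximum delay can be minimized within a factor $1+\varepsilon$ subject to an area bound.**

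***Index Terms*—Gate sizing, geometric programming, Lagrangian relaxation, min-ratio cut, wire sizing.**

## I. Introduction

Choosing gate sizes and wire widths is a basic way to trade area for speed in a VLSI circuit. Under the Elmore delay model [8], the continuous problem is a geometric program, so its optimum can be approximated in polynomial time. A circuit may have millions of components, however. It therefore matters how close to linear the running time can be, and how fast it grows with the required accuracy.

Fishburn and Dunlop [9] formulated transistor sizing as a geometric program. Marple [16] applied an augmented Lagrangian to it, and Sapatnekar *et al.* [17] applied a general convex programming algorithm. Interior point methods depend only logarithmically on the error $\varepsilon$, but their general bounds, such as that of Lee *et al.* [13], are at least quadratic in the number of variables.

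Chen, Chu, and Wong [4] showed that Lagrangian relaxation with subgradient steps converges to an optimal sizing of both gates and wires [4, Theorem 3]. They gave no rate. Chu and Wong [6] proved linear convergence for the subproblem with fixed multipliers, and Wang *et al.* [21] reexamined the dual problem and solved it with network flows. Joshi and Boyd [11] observed linear scaling of another method in experiments. The closest worst-case result that we know is due to Daboul *et al.* [7] (see also Schorr [18]), who treat gate sizing as resource sharing. The iteration bound in that framework is of order $\varepsilon^{-2}$ times the logarithm of the number of signal paths. This logarithm can be linear in the logic depth.

We prove a bound of $N^{1+o(1)}/\sqrt\varepsilon$ on the total time, where $N$ is the size of the circuit (Theorem 3). The computed area is at most the optimum, and the delay is at most $1+\varepsilon$ times its bound. The result holds for the circuit model of [4], in which nets are trees. It counts real arithmetic operations and assumes that the logarithms of $\varepsilon$ and of the nonzero data are polylogarithmic in $N$ in absolute value. We know of no earlier bound that is both almost linear in $N$ at every logic depth and sublinear in $1/\varepsilon$. For example, $\varepsilon=1/N$ costs $N^{3/2+o(1)}$, and the time is subquadratic whenever $\varepsilon\ge N^{-2+c}$ for a constant $c>0$.

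The algorithm makes about $1/\delta$ multiplier updates, where $\delta\approx\sqrt\varepsilon$. Up to logarithmic factors, it keeps the *sum* of the violations of each constraint over all updates below $\delta$. The average iterate then has violation $\delta^2$. The penalty needed for this is steep, and a single subproblem can be badly conditioned. Our main observation is that a constraint causes bad conditioning only while its multiplier grows by a large relative amount. The multipliers never decrease and their logarithms stay small, so the entire sequence of subproblems can be solved cheaply.

Several ingredients come from earlier work. Exponential and spliced penalties are standard in multiplier methods [1], [20], and accumulated violations serve as virtual queues in [22]. We use the be-the-leader induction of Kalai and Vempala [12] and a summation familiar from logarithmic regret bounds [10]. Chambolle and Pock [3] obtain $1/\sqrt\varepsilon$ rates from strong convexity in a fixed norm. Here the curvature is instead weighted by the multipliers, as it is in Sherman's regularizer [19]. The subproblems are solved by the $\ell_1$ descent of Chen *et al.* [5], in the dual form and with the data structure of van den Brand *et al.* [2]. That structure has also been applied to maximum flow in [14], [15]. It is the only nonelementary result that we use without proof.

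Section II gives the model and states the data structure. Section III develops the algorithm and proves the main theorem. Section IV treats other objectives and constraints, including a delay bound that must be met exactly.

## II. Preliminaries

We use the model of [4]. A combinational circuit is an acyclic network of *components*, which are input drivers, gates, and wire segments. Let $\mathrm{input}(i)$ be the set of components that directly drive component $i$. A wire segment has one input, so every net is a tree. An *output component* drives an output load and nothing else. Every component lies on a path from an input driver to an output component. Let $N$ be the number of components plus the number of connections.

The gates and wire segments are numbered $1,\dots,n$. A *sizing* is a vector $x$ with $L_i\le x_i\le U_i$. Component $i\le n$ has resistance $r_i=\hat r_i/x_i$ and capacitance $c_i=\hat c_ix_i+f_i$. For a gate, $c_i$ is the capacitance of each input pin. Driver resistances and output loads are constants.

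The downstream capacitance $C_i$ is the total capacitance of the segments, pins, and loads below the output of $i$ in its net, plus $c_i/2$ if $i$ is a wire segment. The delay of $i$ is $D_i=r_iC_i$. Put

$$T(x)=\max_{P}\sum_{i\in P}D_i(x),\qquad \mathrm{area}(x)=\sum_{i=1}^n\alpha_ix_i,$$

where $P$ ranges over the input-to-output paths. Given a delay bound $A_0$, let OPT be the least area of a sizing with $T(x)\le A_0$. If there is no such sizing, $\mathrm{OPT}=\infty$.

*Standing assumptions:* We have $0<\varepsilon\le1$. The accuracy $\varepsilon$ and all numerical data lie in $[2^{-b},2^b]$, except that $f_i$ may be zero, and $b\le(\log N)^{O(1)}$. Arithmetic operations, comparisons, square roots, $\exp$, and $\ln$ take unit time.

We now state the data structure. Consider a connected undirected multigraph with vertex set $V$, with $O(m)$ edges, and with edge weights $w_F$. For $\Delta\in\mathbb R^V$, let $\Delta_F$ be the difference of $\Delta$ across edge $F$ in a fixed orientation, and let $\|\Delta\|_w=\sum_Fw_F|\Delta_F|$. Let $h\in\mathbb R^V$ have zero sum. We say that the numbers are *in range* if all $w_F\in[1/Z,Z]$ and all $|h_v|\le Z$, for a given $Z$ with $\log Z\le(\log m)^{O(1)}$.

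*Fact 1 (Min-ratio cuts [2, Definition 5.2 and Theorem 5.4]; see also [14, Section 2.1]):* There are a number $\kappa=m^{o(1)}$, $\kappa\ge1$, and a deterministic data structure that behaves as follows while the numbers are in range. It is given a vector $\xi\in\mathbb R^V$ and a threshold $0<\beta\le1$.

1. It can insert or delete an edge, read an entry of $\xi$, and add a number to one entry of $h$ while subtracting it from another.
2. It maintains a pair $(\gamma,u)$ such that, for an implicitly stored set $C\subseteq V$,
$$h\cdot\mathbf 1_C=\gamma,\qquad\|\mathbf 1_C\|_w\le u,\qquad\frac\gamma u\le\frac1\kappa\min_{\|\Delta\|_w>0}\frac{h\cdot\Delta}{\|\Delta\|_w}.$$
3. For $0<\eta\le1/u$, the operation TOGGLE$(\eta)$ adds $\eta\mathbf 1_C$ to $\xi$, up to a common shift of all entries. It returns a set of edges that includes every $F$ for which $w_F\xi_F$ has changed by at least $\beta$ since $F$ was inserted or last returned.

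Initialization and $t$ operations take time at most $(m+t)m^{o(1)}/\beta$. The first $t$ toggles return at most $t\,m^{o(1)}/\beta$ edges in total.

## III. Minimizing Total Area Subject to Maximum Delay Bound

Section III-A rewrites the problem so that each constraint involves only two differences of variables. Section III-B relaxes these constraints. Section III-C shows that a coarse solution of the resulting subproblem is sufficient, and Section III-D computes one. Section III-E gives the multiplier updates and the complete algorithm.

### A. Problem Formulation

A *form* on $\mathbb R^V$ is a function $\xi\mapsto c+\xi_v-\xi_{v'}$, where $c$ is a constant and $v=v'$ is allowed. A *ratio system* has $m$ constraints, each given by two forms $y_e$ and $d_e$:

$$\mathcal{RS}:\qquad g_e(\xi):=\frac{\exp(y_e(\xi))}{d_e(\xi)}\le1,\qquad e=1,\dots,m.$$

Its *domain* is the set on which every $d_e$ is positive. Each $g_e=\exp(y_e-\ln d_e)$ is convex on the domain. Write $g(\xi)=\max_eg_e(\xi)$. The system is *feasible* if $g\le1$ at some point of the domain.

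We regard each nonconstant form as an edge on $V$. This graph may be assumed connected, since we can otherwise merge one vertex from each of its components without changing the values that the forms can take.

A point $\xi^\circ$ of the domain is a *start with bound* $\Lambda\ge1$ if, for all $e$ and all $\xi$ in the domain,

$$g(\xi)\le2\max(1,g(\xi^\circ))\quad\Longrightarrow\quad|y_e(\xi)|\le\Lambda\ \text{ and }\ |\ln d_e(\xi)|\le\Lambda.\tag{1}$$

Expanding all Elmore delays could produce $\Theta(N^2)$ monomials, so we first group the capacitances. List the wire segments, gate pins, and output loads net by net in depth-first order. The items below any component form an interval of this list. A *block* is an interval of the list of the form $\{k2^j+1,\dots,(k+1)2^j\}$. The blocks have total length $O(N\log N)$, and the interval below component $i$ is the disjoint union of a family $\mathcal J_i$ of $O(\log N)$ blocks.

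Let $S_J(x)$ be the total capacitance in block $J$. Introduce a variable $X_J>0$ for each block and put

$$\hat D_i(x,X)=r_i\sum_{J\in\mathcal J_i}X_J+\begin{cases}r_ic_i/2&\text{if $i$ is a wire segment,}\\0&\text{otherwise.}\end{cases}$$

Let

$$\mu=1+\frac{\varepsilon}{10},\qquad\nu=\frac{(\mu-1)\min_i\alpha_iL_i}{n+1}.$$

For a number $E$ with $n\nu\le E\le\mathrm{area}(U)+(n+1)\nu$, consider the constraints

$$\begin{aligned}
&L_i/x_i\le1,\quad x_i/U_i\le1,\quad S_J(L)/X_J\le1,\quad X_J/S_J(U)\le1,&&\text{(2a)}\\
&S_J(x)/X_J\le1,&&\text{(2b)}\\
&\hat D_i(x,X)\le a_i-a_j\quad\text{for }j\in\mathrm{input}(i),&&\text{(2c)}\\
&\alpha_ix_i\le\alpha_iL_i+s_i-s_{i-1},\quad\nu\le s_i-s_{i-1}.&&\text{(2d)}
\end{aligned}$$

Here $a_i$ is an arrival time, fixed at $A_0$ for an output component. An input driver has one constraint (2c), with $0$ in place of $a_j$. The variables $s_i$ divide up the area in excess of $\mathrm{area}(L)$, and we fix $s_0=0$ and $s_n=E$.

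Each constraint in (2b) and (2c) reads $M_1+\dots+M_k\le v_k-v_0$, where the $M_j$ are monomials with positive coefficients and $v_0,v_k$ are arrival times or constants. Split it into the constraints $M_j\le v_j-v_{j-1}$, using new variables $v_1,\dots,v_{k-1}$.

Every left side is now a monomial with at most one variable in its numerator and at most one in its denominator. Represent each of $\ln x_i$, $\ln X_J$, $a_i$, $s_i$, and $v_j$ as a difference $\xi_v-\xi_0$, where $0$ is a reference vertex. The logarithm of each left side is then a form, and so is each right side. Call this ratio system $\mathcal{RS}(E)$.

*Lemma 1:* The system $\mathcal{RS}(E)$ has between $\Omega(N)$ and $O(N\log N)$ constraints. It can be built in time $O(N\log N)$, together with a start with bound $\Lambda=O(b+\log N)$. Moreover:

(a) If $E\ge\mathrm{OPT}-\mathrm{area}(L)+n\nu$, the system is feasible.

(b) If $g(\xi)\le\mu$, then $x'_i=\max(L_i,x_i/\mu^2)$ defines a sizing with $T(x')\le(1+\varepsilon)A_0$. Either $x'=L$ or $\mathrm{area}(x')\le\mathrm{area}(L)+E-(n+1)\nu$.

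*Proof:* The size and construction time follow from the bounds on the blocks.

For the start, take $x=L$, $X_J=S_J(L)$, and $s_i=iE/n$. Give the $k$th nonoutput component in a topological order the arrival time $kA_0/(N+1)$. Space the $v_j$ equally within each split constraint. With $W=2^bN$, every monomial and every right side then lies between $W^{-O(1)}$ and $W^{O(1)}$. Hence $g(\xi^\circ)\le W^{O(1)}$.

At any point of the domain, the arrival times increase from $0$ to $A_0$ along paths, the $s_i$ increase from $0$ to $E$, and the $v_j$ increase from $v_0$ to $v_k$. So $d_e\le W^{O(1)}$. If also $g(\xi)\le2\max(1,g(\xi^\circ))$, then (2a) keeps all $x_i$ and $X_J$, and thus all monomials, between $W^{-O(1)}$ and $W^{O(1)}$. Finally, $d_e=\exp(y_e)/g_e\ge W^{-O(1)}$. This proves (1).

For (a), take an optimal sizing $x$, put $X_J=S_J(x)$, and use the true arrival times at the nonoutput components. The bound on $E$ allows us to choose $s_i-s_{i-1}\ge\alpha_i(x_i-L_i)+\nu$. Partial sums of the monomials give the $v_j$.

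For (b), adding up the split constraints shows that all of (2) holds with the right sides multiplied by $\mu$. By (2b), $D_i(x)\le\mu\hat D_i(x,X)$. Summing (2c) along a path therefore gives $T(x)\le\mu^2A_0$. By (2a), $x'$ is a sizing and $\mu^{-2}\le x'_i/x_i\le\mu$. Each monomial of $D_i$ thus grows by a factor of at most $\mu^3$, and $T(x')\le\mu^5A_0\le(1+\varepsilon)A_0$.

Put $B_i=\alpha_iL_i+s_i-s_{i-1}$. These numbers sum to $\mathrm{area}(L)+E$. Since $\xi$ is in the domain, $B_i>\alpha_iL_i$. Also $\alpha_ix_i\le\mu B_i$, so $\alpha_ix'_i\le B_i$ for every $i$. If $x'_i>L_i$ for some $i$, then for this $i$ we have $B_i\ge\mu\alpha_ix'_i\ge\alpha_ix'_i+(n+1)\nu$. Summing gives the area bound. □

### B. Lagrangian Relaxation

We now work with a general ratio system. Call a point of its domain *admissible* if $g(\xi)\le2$. Until Theorem 2, we need only the following consequence of (1): for all $e$ and all admissible $\xi,\xi'$,

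$$|\ln d_e(\xi)|\le\Lambda,\qquad|\ln g_e(\xi')-\ln g_e(\xi)|\le4\Lambda.\tag{3}$$

For positive multipliers $\lambda_e$, define the Lagrangian, with a barrier for the domain, by

$$\mathcal L_\lambda(\xi)=\sum_e\big[\lambda_e(g_e(\xi)-1)-\ln d_e(\xi)\big].$$

We augment it with the convex, increasing, twice continuously differentiable penalty

$$\phi(\rho)=\begin{cases}\exp(\rho)&\text{if }\rho\ge0,\\1-\ln(1-\rho)&\text{if }\rho<0.\end{cases}$$

Let $\chi(\rho)=\exp(-\rho/2)$ for $\rho\ge0$ and $\chi(\rho)=1-\rho$ for $\rho<0$. Then $\chi$ is 1-Lipschitz, and

$$\phi''=\chi^{-2},\qquad\phi'=\max(\chi^{-1},\chi^{-2}),\qquad1+\rho\le\phi(\rho)\le\exp(\rho).\tag{4}$$

Fix $\delta>0$. Besides its multiplier, each constraint has a number $z_e\ge0$ that records its past violations. Put

$$\rho_e=z_e+\frac{g_e(\xi)-1}{\delta},\qquad p_e=\frac{\phi'(\rho_e)}{\delta}.$$

The augmented Lagrangian subproblem is

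$$\mathcal{ALS}:\qquad\text{Minimize}\quad\Psi(\xi)=\mathcal L_\lambda(\xi)+\sum_e\phi(\rho_e).$$

If $\lambda'=\lambda+p$, with $p$ evaluated at a given point $\xi$, then $\nabla\Psi(\xi)=\nabla\mathcal L_{\lambda'}(\xi)$.

Consider one constraint and drop its index. Its contribution to $\Psi$ is a function $\psi(y,d)$. Define

$$\sigma=g(\lambda+p),\qquad\tau=\frac{g^2\phi''(\rho)}{\delta^2},\qquad\ell=\sqrt{1+2\sigma+\tau}.$$

Differentiation gives

$$\psi_y=\sigma,\quad\psi_d=-\frac{\sigma+1}{d},\quad\psi_{yy}=\sigma+\tau,\quad\psi_{yd}=-\frac{\sigma+\tau}{d},\quad\psi_{dd}=\frac{\ell^2}{d^2}.\tag{5}$$

By (4), $\phi''\le(\phi')^2$ and $\phi''\le\phi'$. The first inequality gives $\tau\le\sigma^2$. Hence

$$1\le\ell\le1+\sigma,\qquad\frac\tau\sigma\le\frac g\delta\cdot\frac{p}{\lambda+p}.\tag{6}$$

The ratio $\tau/\sigma$ measures how badly the constraint is conditioned. By (6), it is controlled by the relative growth of the multiplier.

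Give the two forms the *weights* $w_y=\ell$ and $w_d=\ell/d$, and call $\psi_y$ and $\psi_d$ their *slopes*. By (5),

$$|\psi_{FF'}|\le w_Fw_{F'}\qquad\text{for }F,F'\in\{y,d\}.\tag{7}$$

### C. Approximate Optimality Conditions

Call $\xi$ *balanced* if, with the weights taken at $\xi$,

$$\nabla\Psi(\xi)\cdot\Delta\ge-\tfrac14\|\Delta\|_w\qquad\text{for all }\Delta\in\mathbb R^V.$$

The tolerance $1/4$ is a constant. Even so, a balanced point nearly minimizes the Lagrangian for the updated multipliers.

*Lemma 2:* Let $\xi$ be admissible and balanced, and let $\lambda'=\lambda+p$ with $p$ evaluated at $\xi$. Every admissible $\xi'$ satisfies

$$\mathcal L_{\lambda'}(\xi')\ge\mathcal L_{\lambda'}(\xi)-\sum_e\left(\Lambda+2+\frac2\delta\cdot\frac{p_e}{\lambda'_e}\right).$$

*Proof:* Let $\omega(t)=\exp(t)-1-t\ge0$. For $-1<s\le1$, the maximum of $st-\omega(t)$ over $t$ is $(1+s)\ln(1+s)-s\le s^2$. The bound $s^2$ extends to $s=-1$ by continuity. Therefore

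$$A|t|\le B\,\omega(t)+A^2/B\qquad\text{if }0\le A\le B\text{ and }B>0.\tag{8}$$

Put $\Delta=\xi'-\xi$. Let $u_e$ and $v_e$ be the changes in $\ln g_e$ and $\ln d_e$ from $\xi$ to $\xi'$. Then $y_e$ changes by $u_e+v_e$, and $d_e$ changes by $d_e(\exp(v_e)-1)$. The $e$th term of $\mathcal L_{\lambda'}$ changes by $\sigma_e(\exp(u_e)-1)-v_e$. Using the slopes in (5), we obtain the identity

$$\mathcal L_{\lambda'}(\xi')-\mathcal L_{\lambda'}(\xi)=\nabla\Psi(\xi)\cdot\Delta+\sum_e\big[\sigma_e\omega(u_e)+(1+\sigma_e)\omega(v_e)\big].\tag{9}$$

One constraint contributes

$$\ell\big(|u+v|+|\exp(v)-1|\big)\le\ell|u|+2\ell|v|+\ell\,\omega(v)$$

to $\|\Delta\|_w$. Write $\ell|u|=|u|+(\ell-1)|u|$. By (3), (6), and (8),

$$\begin{aligned}
\ell|u|&\le4\Lambda+\sigma\omega(u)+(\ell-1)^2/\sigma,\\
\ell|v|&\le(1+\sigma)\omega(v)+\ell^2/(1+\sigma),\\
\ell\,\omega(v)&\le(1+\sigma)\omega(v).
\end{aligned}$$

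Since $(\ell-1)^2\le\ell^2-1=2\sigma+\tau$, both fractions are at most $2+\tau/\sigma$. The contribution of the constraint to $\frac14\|\Delta\|_w$ is thus at most

$$\sigma\omega(u)+(1+\sigma)\omega(v)+\Lambda+2+\tau/\sigma.$$

Because $\xi$ is balanced, the right side of (9) is at least $-\sum_e(\Lambda+2+\tau_e/\sigma_e)$. Now apply (6) with $g_e\le2$. □

### D. Solving $\mathcal{ALS}$

We find a balanced point by repeatedly raising all variables in a set by the same amount. The next lemma shows that a constraint need not be reevaluated until one of its forms has changed noticeably.

*Lemma 3:* Suppose that the forms of one constraint change by $\Delta_y$ and $\Delta_d$, where

$$\eta:=w_y|\Delta_y|+w_d|\Delta_d|\le1/100.$$

Then $d$ remains positive. Each of $g$, $w_y$, and $w_d$ changes by a factor in $[1/1.1,\,1.1]$. The slope of each form $F$ changes by at most $2\eta w_F$.

*Proof:* We have $|\Delta_y|+|\Delta_d|/d=\eta/\ell\le1/100$. So $d$ changes by at most one percent, $\ln g$ by at most $2\eta/\ell$, and $g$ by at most $3\eta g/\ell$. Since $\ell\ge\sqrt\tau=g/(\delta\chi(\rho))$, the number $\rho$ changes by at most $3\eta\chi(\rho)$.

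As $\chi$ is 1-Lipschitz, both $g$ and $\chi(\rho)$ change by factors in $[0.97,1.03]$. Let $c=1.03/0.97$. By (4), $\sigma$ and $\tau$ change by factors in $[c^{-2},c^2]$, so $\ell$ changes by a factor in $[c^{-1},c]$. The claim about the weights follows because $c/0.99<1.1$.

These estimates hold along the whole segment. By (7), the second derivatives there are at most $1.21\,w_Fw_{F'}$ in absolute value, with the weights taken at the initial point. Integration gives the claim about the slopes. □

Let $\beta=1/(400\kappa)$. For each constraint, the algorithm stores the weights $\tilde w_F$ and slopes $\tilde\psi_F$ from its latest evaluation. The vector $h$ of Fact 1 is defined by $h\cdot\Delta=\sum_F\tilde\psi_F\Delta_F$, so changing one slope is a single operation.

**ALGORITHM SOLVE_ALS:**

Input: $\lambda$, $z$, $\delta$, and a point $\xi$ of the domain. Output: a balanced point.

1. Evaluate all constraints. Initialize the structure of Fact 1 with $\tilde w$, $h$, $\xi$, and $\beta$.
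2. If $\gamma\ge-u/(8\kappa)$, return $\xi$.
3. Call TOGGLE$(\beta/u)$. This is one *move*.
4. Reevaluate every constraint that owns a returned edge. Update $h$, insert new copies of the edges of that constraint, and delete the old copies.
5. Go to Step 1 if more than $m$ operations have been made since the last initialization. Otherwise go to Step 2.

*Theorem 1:* Suppose that the numbers given to the data structure are in range. Then each move of SOLVE_ALS stays in the domain, multiplies each $g_e$ by at most $4/3$, and lowers $\Psi$ by at least $\beta^2$. A run with $t$ moves takes time $(m+t)m^{o(1)}$. If the algorithm stops, its output is balanced.

*Proof:* At Step 2, every nonconstant form $F$ is within $\beta/\tilde w_F$ of its value at the latest evaluation. A move $\Delta$ satisfies $\|\Delta\|_{\tilde w}\le\beta$. Throughout the move, Lemma 3 therefore applies to each constraint, relative to its latest evaluation, with $\eta\le4\beta\le1/100$.

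It follows that the move stays in the domain and multiplies $g_e$ by at most $1.1^2<4/3$. During the move, each true slope is within $8\beta\tilde w_F$ of the stored slope. The change in $\Psi$ is thus at most

$$h\cdot\Delta+8\beta\|\Delta\|_{\tilde w}\le-\frac{\beta}{8\kappa}+8\beta^2\le-\beta^2.$$

When the algorithm stops, Fact 1 gives $h\cdot\Delta\ge-\frac18\|\Delta\|_{\tilde w}$ for all $\Delta$. Lemma 3, now with $\eta\le2\beta$, yields

$$\nabla\Psi(\xi)\cdot\Delta\ge-\left(\tfrac18+4\beta\right)\|\Delta\|_{\tilde w}\ge-\tfrac14\|\Delta\|_w.$$

Each returned edge causes $O(1)$ operations, and each initialization after the first is preceded by $m$ operations. Since $1/\beta=m^{o(1)}$, the time bound follows from Fact 1. □

### E. Updating the Multipliers

Let $\varepsilon_0\in(0,1]$ be the accuracy required for the ratio system, and assume that $\Lambda+\ln(1/\varepsilon_0)\le(\log m)^{O(1)}$. Let $q$ be the least integer such that

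$$q\ge4\qquad\text{and}\qquad\exp(q)\ge24\,m\Lambda q^4/\varepsilon_0^2.\tag{10}$$

Then $q\le(\log m)^{O(1)}$. In Fact 1, take $Z=10m\exp(2q+\Lambda)$. We use only values of $\delta$ for which $1/\delta$ is an integer and

$$\varepsilon_0/(2q)\le\delta\le1/(2q).\tag{11}$$

**ALGORITHM IMPROVE:**

Input: $\delta$ and a point $\xi$ with $g(\xi)\le1+\delta$. Output: a point with $g\le1+\delta^2$.

1. Set $K:=q^2/\delta$. For all $e$, set $\lambda_e:=1$ and $z_e:=0$.
2. For $k:=1$ to $K$:
   - Run SOLVE_ALS from the current point. Let $\xi^k$ be the new current point.
   - (*Update.*) With $p_e$ and $g_e$ evaluated at $\xi^k$, set for all $e$
   $$\lambda_e:=\lambda_e+p_e,\qquad z_e:=\max\left(0,\ z_e+\frac{g_e-1}{q\delta}\right).$$
3. Return $\frac1K\sum_k\xi^k$.

The damping factor $1/q$ makes the solution of one subproblem a good starting point for the next, in the following sense.

*Lemma 4:* Suppose that a constraint has $0\le z\le q$ and $\rho\le q$ before an update. Its values $z'$ and $\rho'$ after the update satisfy $0\le z'\le q$ and

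$$\phi(\rho')+\exp(z')\le\phi(\rho)+\exp(z)+\frac2q\,p\,(g-1)+2.$$

*Proof:* Let $t=\rho-z=(g-1)/\delta$. Then $p(g-1)=\phi'(\rho)t$ and $\rho'=z'+t$. The number $z+t/q$ is a convex combination of $z$ and $\rho$, so $z'\le q$.

Suppose first that $\rho<0$. Then $z'\le z$ and $\rho'\le\rho$. Also

$$\phi'(\rho)t=-\frac{z+|\rho|}{1+|\rho|}\ge-q,$$

and the claim follows.

Suppose now that $\rho\ge0$, and put $s=t/q\in[-1,1]$. Then $z'=z+s$ and $\rho'=\rho+s$. Since $\phi(\rho')\le\exp(\rho')$, the increase in $\phi(\rho)+\exp(z)$ is at most $\exp(\rho)$ times

$$\begin{aligned}
(\exp(s)-1)(1+\exp(-qs))&\le(\exp(s)-1)(1+\exp(-2s))\\
&=2s+(2\cosh s-2)-\omega(-2s).
\end{aligned}$$

The inequality holds for both signs of $s$ because $q\ge2$. For $|s|\le1$ we have $2\cosh s-2\le(2\cosh1-2)s^2\le1.1s^2$. The function $\omega(v)/v^2=\int_0^1(1-r)\exp(rv)\,dr$ is increasing, so $\omega(-2s)\ge\omega(-2)s^2\ge1.1s^2$. The increase is therefore at most $2s\exp(\rho)=(2/q)\phi'(\rho)t$. □

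The next lemma bounds the cost of all $K$ subproblems together.

*Lemma 5:* Suppose that the system is feasible and satisfies (3), and let $H=mK\Lambda$. Then IMPROVE keeps all numbers in range and makes at most $12H/\beta^2$ moves in total. It takes time $m^{1+o(1)}/\delta$, and its output satisfies $g\le1+\delta^2$.

*Proof:* A *state* is the value of $(\xi,\lambda,z)$ at the beginning, after a move, or after an update. We show by induction that in every state

$$\xi\text{ is admissible},\qquad0\le z_e\le q,\qquad\rho_e\le q\quad\text{for all }e,\tag{12}$$

and that the numbers computed from the state are in range. Initially $\lambda_e=1$, $z_e=0$, and $\rho_e\le1$, so both claims hold.

Consider a later state, reached after $t$ moves and $k$ updates, and assume the claims for all earlier states. In the preceding state, $g_e\le1+\delta q\le3/2$. By Theorem 1 the present point is admissible, and by Lemma 4 we still have $0\le z_e\le q$. We must bound $\rho_e$.

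For $j\le k$, let $p^j$ be the increment in update $j$, and let $\lambda^j$ be the multipliers after it. Let $\lambda^0$ be the all-ones vector, and put

$$\Gamma_j=\sum_{i=1}^j\sum_ep_e^i\,(g_e(\xi^i)-1).$$

*Total error of the subproblems.* Each $p_e^j$ is at most $\exp(q)/\delta$. By (10) and (11),

$$\lambda_e^k\le1+q^2\exp(q)/\delta^2\le\exp(2q).$$

Hence

$$\sum_{j=1}^k\frac{p_e^j}{\lambda_e^j}\le\sum_{j=1}^k\ln\frac{\lambda_e^j}{\lambda_e^{j-1}}\le2q.$$

Let $\mathrm{err}_j$ be the sum subtracted in Lemma 2 at update $j$. Since $4q/\delta\le K$ and $\Lambda\ge1$,

$$\sum_{j=1}^k\mathrm{err}_j\le m\big(K(\Lambda+2)+4q/\delta\big)\le4H.$$

*Lower bound on the Lagrangian.* Each $\xi^j$ is admissible and balanced. For every admissible $\xi'$, Lemma 2 gives

$$\mathcal L_{\lambda^j}(\xi')\ge\mathcal L_{\lambda^j}(\xi^j)-\mathrm{err}_j=\mathcal L_{\lambda^{j-1}}(\xi^j)+\Gamma_j-\Gamma_{j-1}-\mathrm{err}_j.$$

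On admissible points, $\mathcal L_{\lambda^0}\ge-m(1+\Lambda)\ge-H$. Induction on $j$ now yields

$$\mathcal L_{\lambda^k}(\xi')\ge\Gamma_k-5H\qquad\text{for every admissible }\xi'.\tag{13}$$

A feasible point is admissible, and its Lagrangian is at most $m\Lambda\le H$. Therefore

$$\Gamma_k\le6H.\tag{14}$$

*The potential.* Consider

$$\Phi=\Psi(\xi)+\sum_e\exp(z_e)-\left(1+\frac2q\right)\Gamma_k.$$

Initially $\Phi\le m(\delta+\Lambda+3+1)\le H$. A move lowers $\Phi$ by at least $\beta^2$. Update $j$ changes $\mathcal L_\lambda(\xi)$ by exactly $\Gamma_j-\Gamma_{j-1}$, so by Lemma 4 it raises $\Phi$ by at most $2m$. In the present state, then, $\Phi\le3H-t\beta^2$.

On the other hand, (13) at the present point, together with (14) and $q\ge4$, gives

$$\Phi\ge\sum_e\phi(\rho_e)-5H-\frac2q\Gamma_k\ge\sum_e\phi(\rho_e)-8H.$$

Thus $\sum_e\phi(\rho_e)+t\beta^2\le11H$. Each term satisfies $\phi(\rho_e)\ge1+\rho_e\ge-1/\delta$, and $m/\delta\le H$. It follows that

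$$t\beta^2\le12H\qquad\text{and}\qquad\phi(\rho_e)\le12H\quad\text{for all }e.$$

By (10) and (11), $12H\le\exp(q)$. So $\rho_e\le q$, and (12) holds.

We also obtain $1+\sigma_e\le5\exp(2q)$. By (3), (5), and (6), all weights are at least $\exp(-\Lambda)$, and all weights and slopes are at most $5\exp(2q+\Lambda)$ in absolute value. Each entry of $h$ is a signed sum of at most $2m$ stored slopes, so the numbers are in range. This completes the induction.

*Time and accuracy.* We have shown that there are at most $12H/\beta^2$ moves. By Theorem 1, the total time is $(mK+12H/\beta^2)m^{o(1)}=m^{1+o(1)}/\delta$.

Update $k$ changes $z_e$ by at least $(g_e(\xi^k)-1)/(q\delta)$. Since $z_e$ starts at $0$ and ends at no more than $q$,

$$\frac1K\sum_{k=1}^K(g_e(\xi^k)-1)\le\frac{q^2\delta}{K}=\delta^2.$$

The claim about the output follows from the convexity of $g_e$. □

When feasibility is not known, we let IMPROVE *fail* if it exceeds $12H/\beta^2$ moves, if a number leaves the range, or if its output has $g>1+\delta^2$. The time bound then holds in all cases. By Lemma 5, failure proves infeasibility.

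**ALGORITHM SOLVE_RS:**

Output: a point with $g\le1+\varepsilon_0$, or "infeasible" as soon as a call to IMPROVE fails.

1. Set $\xi:=\xi^\circ$, $\theta:=\max(1,g(\xi^\circ))$, and $\delta:=1/(2q)$.
2. While $\theta>1$: set $\theta:=\max(1,\theta/(1+\delta/2))$, and replace $\xi$ by the output of IMPROVE for the scaled system $g_e/\theta\le1$.
3. While $\delta^2>\varepsilon_0$: set $\delta:=\delta/2$, and replace $\xi$ by the output of IMPROVE for the original system.
4. Return $\xi$.

*Theorem 2:* Let a ratio system with $m$ constraints be given, together with a start with bound $\Lambda$. Let $0<\varepsilon_0\le1$ and $\Lambda+\ln(1/\varepsilon_0)\le(\log m)^{O(1)}$. In time $m^{1+o(1)}/\sqrt{\varepsilon_0}$, SOLVE_RS either returns a point of the domain with $g\le1+\varepsilon_0$ or correctly reports infeasibility.

*Proof:* By (1), each scaled system satisfies (3). Since $\theta\ge1$, it is feasible whenever the original system is.

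At the beginning of each loop iteration, $g(\xi)\le\theta(1+\delta^2)$. Since $\delta\le1/8$, we have $(1+\delta^2)(1+\delta/2)\le1+\delta$ and $\delta^2\le\delta/2$. So every call to IMPROVE receives a valid input and, unless it fails, restores this invariant. All values of $\delta$ satisfy (11).

Initially $\ln\theta\le2\Lambda$. Step 2 therefore makes $O(q\Lambda)$ calls, each taking time $m^{1+o(1)}$. In Step 3, the values of $1/\delta$ double and stay below $2/\sqrt{\varepsilon_0}$. Summing the times completes the proof. □

It remains to search for the area budget $E$. Every call to SOLVE_RS below uses $\varepsilon_0=\varepsilon/10$.

**ALGORITHM SIZE:**

Output: a sizing, or "infeasible."

1. Set $j_0:=n-1$ and $j_1:=n+\lceil\mathrm{area}(U)/\nu\rceil$.
2. Run SOLVE_RS on $\mathcal{RS}(j_1\nu)$. If it returns no point, report "infeasible."
3. While $j_1>j_0+1$: let $j=\lfloor(j_0+j_1)/2\rfloor$ and run SOLVE_RS on $\mathcal{RS}(j\nu)$. Set $j_1:=j$ if it returns a point, and $j_0:=j$ otherwise.
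4. Return the sizing $x'$ that Lemma 1(b) gives for the point found for $j_1$.

*Theorem 3:* For the circuit model and under the standing assumptions of Section II, SIZE is deterministic and runs in time $N^{1+o(1)}/\sqrt\varepsilon$. It either correctly reports that no sizing meets the delay bound, or returns a sizing $x'$ with

$$\mathrm{area}(x')\le\mathrm{OPT}\qquad\text{and}\qquad T(x')\le(1+\varepsilon)A_0.$$

*Proof:* There are $O(b+\log N)$ calls to SOLVE_RS, so Lemma 1 and Theorem 2 give the time bound. If OPT is finite, Step 2 returns a point by Lemma 1(a).

The inequality $j_0\nu<\mathrm{OPT}-\mathrm{area}(L)+n\nu$ holds initially. By Lemma 1(a), Step 3 preserves it. The final budget $E=j_1\nu$ therefore satisfies

$$E\le\mathrm{OPT}-\mathrm{area}(L)+(n+1)\nu.$$

Both alternatives in Lemma 1(b) now give $\mathrm{area}(x')\le\mathrm{OPT}$, and the same lemma bounds $T(x')$. □

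## IV. Extensions

The standing assumptions remain in force in this section and apply to all additional data.

### A. Minimizing Maximum Delay

When delay is the objective, no constraint has to be violated.

*Corollary 1:* Let $B\ge\mathrm{area}(L)$, and let $A^*$ be the least delay of a sizing with area at most $B$. A sizing with area at most $B$ and delay at most $(1+\varepsilon)A^*$ can be found in time $N^{1+o(1)}/\sqrt\varepsilon$.

*Proof:* Call $A$ *accepted* if SIZE, with delay bound $A$ and accuracy $\varepsilon/3$, returns a sizing of area at most $B$. By Theorem 3, every $A\ge A^*$ is accepted. We have $2^{-O(b)}\le A^*\le T(L)\le2^{O(b+\log N)}$.

Bisect over the powers of $1+\varepsilon/3$, keeping an accepted upper endpoint and a lower endpoint below $A^*$. After polylogarithmically many calls, we obtain an accepted $A\le(1+\varepsilon/3)A^*$. Its sizing has delay at most $(1+\varepsilon/3)^2A^*\le(1+\varepsilon)A^*$. □

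Taking $B=\mathrm{area}(U)$ removes the area constraint.

### B. Meeting the Delay Bound Exactly

If the delay bound has some slack, the error can be moved from the delay to the area.

*Corollary 2:* Let $\zeta\in[2^{-b},1]$ be given, and suppose that some sizing has delay at most $A_0/(1+\zeta)$. A sizing with delay at most $A_0$ and area at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $N^{1+o(1)}/\sqrt{\varepsilon\zeta}$.

*Proof:* Let $\bar x$ be the sizing in the hypothesis, and let $x^*$ be optimal. Put $R=\max(1,\max_i\ln(U_i/L_i))$ and $t=\varepsilon/(2R)$. The sizing $x_i=(x_i^*)^{1-t}\bar x_i^{\,t}$ has area at most $\exp(tR)\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

Every path delay is a posynomial, so Hölder's inequality gives

$$T(x)\le A_0(1+\zeta)^{-t}\le\frac{A_0}{1+t\zeta/2}.$$

Apply Theorem 3 with the right side as the delay bound and with accuracy $t\zeta/2$. Since $R=O(b)$, the time is as claimed. □

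### C. Power Consideration

As noted in [4], dynamic power is, up to an additive constant, a linear function $\sum_i\pi_ix_i$. For positive $\pi_i$, it can replace the area in Theorem 3.

It can also be added as a constraint $\sum_i\pi_ix_i\le P_0$, which the output then satisfies exactly. If $P_0<\sum_i\pi_iL_i$, the instance is infeasible. Otherwise, add a second copy of (2d), with coefficients $\pi_i$, the corresponding value $\nu'$, and the fixed budget $E'=P_0-\sum_i\pi_iL_i+n\nu'$.

The proof of Lemma 1(a) shows that every sizing within the power bound extends to a solution of the new constraints. The proof of Lemma 1(b) shows that either $x'=L$ or $\sum_i\pi_ix'_i\le P_0-\nu'$. Theorem 3 therefore holds with OPT taken over the sizings that meet both the delay bound and the power bound.

### D. More General Gate Models

Suppose that each connection and each input driver has its own delay function, given explicitly as a nonempty sum of terms $c$, $cx_j$, $c/x_i$, and $cx_j/x_i$ with $c>0$. This allows intrinsic delays, diffusion capacitances, and different parameters for different pins. Use these functions in (2c) and omit the blocks. Each term still has a form as its logarithm and still grows by at most $\mu^3$ in Lemma 1(b). Hence Theorem 3 holds when $N$ also counts the terms.

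## V. Conclusion

For the sizing problem of Chen, Chu, and Wong, under the assumptions of Section II, we have obtained area at most the optimum and delay within a factor $1+\varepsilon$ of its bound in deterministic time $N^{1+o(1)}/\sqrt\varepsilon$. The main step was to charge the error of each coarsely solved subproblem to the relative growth of the multipliers. The same argument applies to every ratio system that meets the conditions of Theorem 2.

The result is a worst-case bound, and we report no experiments. The factor $N^{o(1)}$ inherited from Fact 1 is large. Our analysis uses that data structure only through its stated interface, so a simpler or faster one would improve the algorithm directly.
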